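# EXISTENCE FOR CALCULUS OF VARIATIONS AND OPTIMAL CONTROL PROBLEMS WITH LINEAR GROWTH ON TIME SCALES: A WIENER CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We determine the compact time scales on which two classes of scalar problems with linear growth and unbounded controls have absolutely continuous minimizers. In both classes the slope of the cost in the velocity approaches, at a power rate, a decreasing function of the state. For problems with nonnegative controls, solvability of the whole class on all subintervals is equivalent to the divergence of explicit Wiener-type integrals formed from the gaps of the time scale. For a class of two-point variational problems that contains the brachistochrone and hyperbolic length, solvability on an infinite time scale for all positive boundary values is equivalent to a Wiener condition at one point together with a porosity condition at one point. All minimizers are then of class $C^1_{rd}$. In particular, the brachistochrone problem can fail to have a solution on the Cantor set, and on $\{0\}\cup\{j^{-\nu}:j\ge1\}$ it is solvable for all positive boundary values exactly when $\nu\le1/2$.*

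**Keywords:** Time scales, Calculus of variations, Optimal control, Linear growth, Wiener criterion, Brachistochrone

## 1. Introduction

A model on a time scale may run continuously over some periods and proceed by steps over others. Hilger's calculus [1] treats all such models with one set of rules. The variational theory built on it [2, 3] has been applied to economic decisions taken at uneven intervals [4]. Its necessary conditions, including the maximum principle [5], hold on every time scale, but they identify a minimizer only when one is known to exist.

Zhan, Wei, Li and Xu [6] studied existence for costs with a quadratic lower bound. They observed that the natural spaces are $AC$ and $BV$, but that compactness is difficult to obtain there, and so they worked in $W^{1,2}_{\mathbb T}$. Existence theorems of Cesari type and of Filippov type were later given by Carlson [7] and by Bourdin and Trélat [8]. In these works compactness comes from growth conditions or bounded controls, and the geometry of the time scale plays no part.

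This leaves out the oldest problems of the subject, which have linear growth. Consider

$$J(y)=\int_{[a,b)_{\mathbb T}}l(t,y(t),y^\Delta(t))\,\Delta t \tag{1}$$

with, for example,

$$l_\gamma(y,v)=y^{-\gamma}(1+|v|^r)^{1/r},\qquad 0<\gamma\le1,\quad r>1. \tag{2}$$

For $r=2$, the value $\gamma=1/2$ gives the brachistochrone and $\gamma=1$ gives hyperbolic length. On an interval, problems of slow growth are treated by Bernstein's method [9] or through the energy integral [10]; see also [11]. For multiple integrals with linear growth see [12, 13]. We know of no existence theory for such problems on general time scales, where the energy integral is unavailable.

We show that solvability now depends on the fine geometry of $\mathbb T$, and we find the exact dependence. The mechanism can be seen for $r=2$. Crossing a gap of length $\mu$ with a small increment $d\gg\mu$ costs more than $\int y^{-\gamma}dy$ by an amount of order $d^2+\mu^2/d$. A gap therefore prefers the increment $\mu^{2/3}$, and each such step also slows the later motion. The total increment that remains available is measured by an explicit integral. As in Wiener's test for the Dirichlet problem [14], the boundary values can always be reached only if this integral diverges. Decreasing motion leads to a second obstruction, because it prefers one large step taken as late as possible.

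Let $\mathbb T$ be a compact time scale with $a=\min\mathbb T<b=\max\mathbb T$. We study two problems.

**Problem (P).** Given $0<\xi<\eta$, minimize (1) subject to $y^\Delta=u\ge0$, $u\in L^1_{\mathbb T}$, $y(a)=\xi$, $y(b)=\eta$.

**Problem (V).** Given $\xi,\eta>0$, minimize (1) over all positive $y\in AC(\mathbb T,\mathbb R)$ with $y(a)=\xi$, $y(b)=\eta$.

Theorem 4.1 gives the criterion for Problem (P) under the assumptions [HL] of Section 3. Theorems 4.2 and 4.3 give it for Problem (V) under the stronger assumptions [HF], which cover (2). The device of bounding the control and then removing the bound by means of necessary conditions is in the spirit of Clarke's indirect method [10].

## 2. Preliminaries

We use the standard notation $\sigma$, $\mu$, $y^\sigma$, $y^\Delta$. The facts needed about the $\Delta$-measure $\mu_\Delta$, absolutely continuous functions and the product rule are collected in [8, Section 2.1]. Time intervals are understood to be intersected with $\mathbb T$, "a.e." refers to $\mu_\Delta$, and $\int_s^t$ is the $\Delta$-integral over $[s,t)$. We write $x^\pm=\max(\pm x,0)$.

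A right-scattered point $g$ is called a *gap*. Since $\mu_\Delta(\{g\})=\mu(g)>0$, a relation that holds a.e. holds at every gap. Compositions are differentiated by the usual chain rule at right-dense points and by a difference quotient at gaps.

**Lemma 2.1. (Two-sided Gronwall inequality)** *Let $z\ge0$ be absolutely continuous and suppose that $|z^\Delta|\le f+q\min(z,z^\sigma)$ a.e., with $f,q\ge0$ integrable. Then, for $s$ and $t$ in either order,*

$$z(t)\le\Big(z(s)+\int f\Big)\exp\Big(1+\int q\Big),$$

*where the integrals are taken between $s$ and $t$.*

**Proof:** For $A>\int f$ we have $|(\log(z+A))^\Delta|\le f/A+q$ a.e. Integrate and let $A\downarrow\int f$. ∎

Throughout, $r>1$ is fixed and $\theta=r/(r+1)\in(1/2,1)$.

**Definition 2.1.** For $s,t\in\mathbb T$ put

$$\Sigma(s,t)=\sum_{\min(s,t)\le g<\max(s,t)}\mu(g)^{2\theta},\qquad \kappa_s(t)=\mu(t)^\theta+\Sigma(s,t). \tag{3}$$

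With the convention $0^{-1/r}=\infty$, the *Wiener integrals* at $s$ are

$$W^-(s)=\int_a^s\kappa_s(t)^{-1/r}\Delta t,\qquad W^+(s)=\int_s^b\kappa_s(t)^{-1/r}\Delta t. \tag{4}$$

Note that $\Sigma(s,t)\le|t-s|^{2\theta}$. Convergence of (4) is a local property at $s$. Indeed, if the integral over some $[s,t)$ with $t>s$ is finite, then $[s,t)$ contains a gap, so $\kappa_s$ is bounded away from zero on $[t,b)$. The same holds on the left. In particular $W^+(s)<\infty$ when $s$ is a gap or $s=b$.

**Definition 2.2.** Let $\mathbb T$ be infinite. Let $\alpha$ be its least accumulation point. Let $\beta$ be the supremum of $\sigma(g)$ over all gaps, with $\beta=a$ if there are none. We consider two conditions:

**(W)** $\displaystyle W(\mathbb T):=\sum_{t\in[a,\alpha)}\kappa_\alpha(t)+W^+(\alpha)=\infty$.

**(G)** Either $\mathbb T$ has no gaps, or $\displaystyle\inf_g\frac{\beta-\sigma(g)}{\mu(g)}=0$.

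Condition (G) holds if there is a last gap. If the gaps accumulate at $\beta$, it says that $\mathbb T$ is strongly porous to the left of $\beta$.

## 3. Existence and Estimates for the Truncated Problems

For Problem (P) we assume:

**[HL]**

(i) $l$, $l_y$ and $l_v$ are continuous on $\mathbb T\times(0,\infty)\times[0,\infty)$, and $l$ is convex in $v$.

(ii) $l(t,y,v)=n(y)v+h(t,y,v)$, where $n\in C^2$ and $n'<0$.

(iii) For $y$ in any compact subset of $(0,\infty)$ there are $c,C>0$ with

$$c(1+v)^{-r}\le-h_v\le C(1+v)^{-r},\qquad |h_y|\le C(1+v)^{1-r}. \tag{5}$$

For Problem (V) we assume:

**[HF]**

(i) $l$, $l_y$ and $l_v$ are continuous on $\mathbb T\times(0,\infty)\times\mathbb R$, $l$ is strictly convex in $v$, and $l_v(t,y,0)=0$.

(ii) Both $l(t,y,v)$ and $l(t,y,-v)$, for $v\ge0$, satisfy [HL] with the same $n$.

(iii) $n>0$, $n''>0$, and $y\,n(y)$ is nondecreasing.

(iv) The function $h=l-n(y)|v|$ satisfies $h_y\le0$ and tends to $0$ as $|v|\to\infty$.

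Under [HF] we have $l_y\le0$, and $h$ is comparable to $(1+|v|)^{1-r}$ by (5). The Lagrangian $n(y)(1+|v|^r)^{1/r}$ satisfies [HF] whenever $n\in C^2$, $n'<0$ and (iii) holds. This includes (2).

Write $u=y^\Delta$ and $w=1+|u|$. The *truncated problems* $(\mathrm P_K)$ and $(\mathrm V_K)$ carry the extra constraint $|u|\le K$, where $1+|\eta-\xi|/(b-a)<K\le\infty$. The control set $\mathcal U$ is thus $[0,K]$ or $[-K,K]$, and $K=\infty$ gives back the original problems.

The letters $c,C$ denote positive constants that depend only on $l$, $\xi$, $\eta$ and an upper bound for $b-a$. They do not depend on $K$. They remain valid on subintervals of $\mathbb T$ and, if $l$ is independent of $t$, on $\varepsilon\mathbb T$ for $\varepsilon\le1$.

**Lemma 3.1.** *For either problem the following statements hold.*

*(a) If $K<\infty$, the truncated problem has a solution.*

*(b) For every solution, with $K\le\infty$, there is $p\in AC$ such that a.e.*

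$$p^\Delta=l_y,\qquad p^\sigma\ge l_v\ \text{ if } u>\inf\mathcal U,\qquad p^\sigma\le l_v\ \text{ if } u<K. \tag{6}$$

*For $(\mathrm V_K)$ there is $\tau\in\mathbb T$ such that $p^\sigma>0$ on $[a,\tau)$ and $p^\sigma\le0$ on $[\tau,b)$, and $u$ has the sign of $p^\sigma$ a.e. For $(\mathrm P_K)$ we set $\tau=b$.*

*(c) There is a compact interval $I\subset(0,\infty)$, independent of $K$, such that every solution satisfies*

$$y(\mathbb T)\subset I,\qquad \int_a^bw\le C. \tag{7}$$

*(d) Solutions $y_k$ for $K=k\to\infty$ form a minimizing sequence for the original problem. If the $u_k$ are uniformly integrable, that problem has a solution.*

**Proof:** For $y$ in a compact set we have $|l_y|\le Cw$ and $|l_v|\le C$. Hence $J$ is continuous under $L^1$ convergence of the controls. Suppose that $u_k\rightharpoonup u$ in $L^1$ and the trajectories stay in a compact subset of $(0,\infty)$. Then $y_k\to y$ uniformly, so $J(y_k)=\int l(t,y,u_k)+o(1)$. Convexity and Mazur's theorem give $J(y)\le\liminf J(y_k)$.

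(a) In $(\mathrm V_K)$, replacing $y$ by $\max(y,\min(\xi,\eta))$ does not increase $J$. So in both problems a minimizing sequence can be kept in a compact subset of $(0,\infty)$, and the preceding paragraph applies.

(b) Put $P(t)=\int_a^tl_y$. After an integration by parts, the first variation of $J$ for a bounded control variation $\varphi$ with zero integral is $\int(l_v-P^\sigma)\varphi$. Take
$$\varphi=\frac{\mathbf 1_B}{\mu_\Delta(B)}-\frac{\mathbf 1_A}{\mu_\Delta(A)},$$
where $A\subset\{u>\inf\mathcal U+\delta\}$ and $B\subset\{u<K-\delta\}$ have positive measure and $\delta>0$. It follows that the essential supremum of $l_v-P^\sigma$ on $\{u>\inf\mathcal U\}$ is at most its essential infimum on $\{u<K\}$. Both sets have positive measure. Adding to $P$ a constant between these two numbers gives (6).

For $(\mathrm V_K)$, (6) and [HF](i) show that $u$ and $p^\sigma$ have the same sign. The function $p^\sigma$ is nonincreasing and right-continuous. Let $\tau$ be the first point of $[a,b)$ where $p^\sigma\le0$, or $\tau=b$ if there is none.

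(c) This is clear for $(\mathrm P_K)$. For $(\mathrm V_K)$, the solution first increases and then decreases, so $y\ge\min(\xi,\eta)$. Comparison with the affine trajectory gives
$$\int_\xi^{y(\tau)}n(x)\,dx\le\int_a^\tau n(y)u\le J(y)\le C.$$
Since $\int^\infty n=\infty$ by [HF](iii), the maximum $y(\tau)$ is bounded, and (7) follows.

(d) Every admissible control is an $L^1$ limit of bounded admissible controls: truncate it, and restore its integral by a factor in (P) or by an added constant in (V). So $(y_k)$ is minimizing. The last assertion follows from the Dunford–Pettis theorem and lower semicontinuity. ∎

Our estimates concern the switching function
$$e=n(y)-p.$$

**Lemma 3.2.** *For a.e. $t\in[a,\tau)$, and with some $\zeta=\zeta(t)\in I$,*

$$\max(e,e^\sigma)\le Cw^{-r}-c\mu u\qquad\text{if } u>0, \tag{8}$$

$$\min(e,e^\sigma)\ge cw^{-r}-C\mu w\qquad\text{if } u<K, \tag{9}$$

$$e^\Delta=\tfrac12n''(\zeta)\mu u^2-h_y. \tag{10}$$

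**Proof:** We have
$$e=n(y)-p^\sigma+\mu n'(y)u+\mu h_y,\qquad e^\sigma=n(y)-p^\sigma+\big(n(y^\sigma)-n(y)\big).$$
Moreover $n(y)-l_v=-h_v$, and $\mu|h_y|\le C\mu w\cdot w^{-r}\le Cw^{-r}$ by (7). Thus (5) and (6) give (8) and (9). Finally $e^\Delta=(n\circ y)^\Delta-n'(y)u-h_y$, and Taylor's formula gives (10). ∎

The exponent $\theta$ enters through the identity

$$\mu^\theta=(x^{-r})^{1-\theta}(\mu x)^\theta,\qquad x>0. \tag{11}$$

It shows that $\mu^\theta$ lies between $w^{-r}$ and $\mu w$. Consequently, for any $N\ge0$,

$$\mu u\le C(w^{-r}+N)\ \Longrightarrow\ \mu w\le C'(\mu^\theta+N), \tag{12}$$

$$w^{-r}\le C(\mu w+N)\ \Longrightarrow\ w^{-r}\le C'(\mu^\theta+N). \tag{13}$$

**Lemma 3.3. (Lower estimate for the control)** *Let $s\in[a,\tau]$ and $\delta=e^+(s)+K^{-r}$. Then*

$$e^+(t)\le C\big(\delta+\Sigma(s,t)\big)\ \text{ for } t\in[a,\tau],\qquad \int_a^\tau(\delta+\kappa_s)^{-1/r}\le C. \tag{14}$$

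**Proof:** Put $z=e^++K^{-r}$ and $z_*=\min(z,z^\sigma)$. By (9) where $u<K$, and trivially where $u=K$,

$$w^{-r}\le C(z_*+\mu w). \tag{15}$$

At a gap where $z\ne z^\sigma$ we have $\max(e,e^\sigma)>0$. Then $\mu u\le Cw^{-r}$, by (8) if $u>0$ and trivially if $u=0$. So $\mu w\le C\mu^\theta$ by (12). This last inequality also holds at right-dense points. Therefore (10), (5) and (15) give, wherever $z^\Delta\ne0$,
$$|z^\Delta|\le C\mu w^2+Cw\cdot w^{-r}\le C\mu^{2\theta-1}+Cwz_*.$$
Lemma 2.1 and (7) yield the first inequality in (14). Combining it with (15) and (13), we get $w\ge c(\delta+\kappa_s)^{-1/r}$. Now integrate and use (7). ∎

**Lemma 3.4. (Upper estimate for the control)** *Let $K=\infty$, and let $s\in[a,\tau]$ be an accumulation point of $\mathbb T$. Then $e(s)\ge0$. Suppose further that one of the following holds:*

*(i) $n''>0$, $h_y\le0$, and $T=[s,\tau)$;*

*(ii) $n''<0$, $h_y\ge0$, and $T=[a,s)$.*

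*There is $\varepsilon_0=\varepsilon_0(l,\xi,\eta)>0$ such that, if $b-a\le\varepsilon_0$ and $\omega:=\int_T\kappa_s^{-1/r}\le1/2$, then $\int_Tu\le C\omega$.*

**Proof:** By (6), $p^\sigma\le l_v\le n(y)$ a.e. on $[a,b)$. Letting $t$ and $\sigma(t)$ tend to $s$ gives $e(s)\ge0$.

In both cases, (10) shows that $e$ is nondecreasing as one moves away from $s$ through $T$, and that it grows by at least $c(\mu u)^2$ across each gap. Fix $t\in T$, and let $g$ be a gap counted in $\Sigma(s,t)$. Then $0\le e(g)\le e(t)$ and $\Sigma(s,g)\le\Sigma(s,t)$.

Suppose that $e(g)<\mu(g)^\theta$. By (9) and (13), $w^{-r}\le C\mu^\theta$ at $g$, so $\mu w\ge c\mu^\theta$ by (11). For small $\varepsilon_0$ this gives $\mu u=\mu w-\mu\ge c\mu^\theta/2$. Such gaps therefore contribute at most $Ce(t)$ to $\Sigma(s,t)$.

Suppose instead that $e(g)\ge\mu(g)^\theta$. Since $2\theta-1=\theta(1-1/r)$,
$$\mu(g)^{2\theta}\le\mu(g)\kappa_s(g)^{1-1/r}\le\mu(g)\kappa_s(g)^{-1/r}\big(e(t)+\Sigma(s,t)\big).$$

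Summing over both kinds of gaps, we obtain $\Sigma(s,t)\le Ce(t)+\omega\,(e(t)+\Sigma(s,t))$. Hence $\Sigma(s,t)\le Ce(t)$.

Where $u>0$, (8) now gives $\Sigma(s,t)+\mu u\le Cu^{-r}$. By (11) with $x=u$, also $\mu^\theta\le Cu^{-r}$. Thus $u\le C\kappa_s^{-1/r}$ a.e. on $T$. ∎

## 4. Main Results

Consider solutions $y_k$ of the truncated problems with $K_k\to\infty$, where $K_k=\infty$ is allowed. Call $s$ a *blow-up point* if, along a subsequence, there are $s_k\to s$ with $u_k(s_k)\to+\infty$. The points $s_k$ are taken outside the null sets on which the relations of Section 3 fail. On a closed interval without blow-up points, $\limsup_k\|u_k^+\|_\infty<\infty$.

**Lemma 4.1.** *Let $s$ be a blow-up point, and pass to the corresponding subsequence. Then $s$ is an accumulation point of $\mathbb T$, and $\delta_k:=e_k^+(s_k)+K_k^{-r}\to0$. If $t\in\mathbb T$ and $t\le\tau_k$ for all large $k$, then $\int_a^t\kappa_s^{-1/r}<\infty$.*

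**Proof:** By (7), $\mu(s_k)\le C/u_k(s_k)\to0$. Since $s_k<b$, the point $s$ is not isolated. By (8), $\delta_k\to0$. Finally $\kappa_{s_k}\le\kappa_s+\Sigma(s,s_k)$, so the last assertion follows from (14) and Fatou's lemma. ∎

In the next four lemmas we treat Problem (V) under [HF], with $\mathbb T$ infinite. We need two consequences of [HF](iii). First,

$$e(\tau)\ge c-C\mu(\tau)\qquad\text{if }\tau<b. \tag{16}$$

Indeed $p^\sigma(\tau)\le0$, so at $\tau$ we have
$$e\ge n(y)+n'(y)(y-y^\sigma)-C\mu\ge|n'(y)|\,y^\sigma-C\mu.$$
Second, any trajectory with $s<t$ and $y(s)\ge y(t)$ satisfies

$$\int_s^tl\ge n(y(s))\big(y(s)-y(t)\big). \tag{17}$$

Indeed, if $X$ is the maximum of $y$ on $[s,t]$, the integral is at least $n(X)(X-y(t))$, and this expression is nondecreasing in $X$.

**Lemma 4.2. (The increasing part)** *If $s$ is a blow-up point, then $s=\alpha$ and $W(\mathbb T)<\infty$.*

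**Proof:** By Lemma 4.1, $s\ge\alpha$. By (10), $e_k$ is nondecreasing on $[a,\tau_k]$, so $e_k\le\delta_k$ on $[a,s_k]$. For large $k$ it follows that $p_k^\sigma\ge c$ on $[a,s_k)$. Since $l_v(t,y,0)=0$, (6) gives $u_k\ge c$ there, and hence $u_k\ge cw_k$.

Put $d_k=\mu w_k$ and fix a gap $g<s$. For large $k$ we have $g<s_k$ and $u_k(g)\le C/\mu(g)<K_k$. Then (9) and (10) give
$$Cd_k(g)\ge cw_k(g)^{-r}-e_k(g)\ge cw_k(g)^{-r}+c\sum_{g\le g'<s_k}d_k(g')^2-\delta_k.$$
As $\mu^\theta\le d_k+w_k^{-r}$, we first get $\liminf d_k(g)\ge c\mu(g)^\theta$ for every gap $g<s$. Inserting this in the sum and using Fatou's lemma, we get $\liminf d_k(g)\ge c\kappa_s(g)$. By (7),

$$\sum_{g<s}\kappa_s(g)<\infty. \tag{18}$$

At a.e. right-dense point of $[a,s_k)$, (15) gives $w_k^{-r}\le C\delta_k$. By (7), the right-dense points of $[a,s)$ therefore form a null set.

Suppose that $s>\alpha$. Then $[\alpha,s)$ contains a gap $g_0$. The set $[a,g_0]$ is infinite and has Lebesgue measure zero, so it contains infinitely many gaps $g$. Each has $\kappa_s(g)\ge\mu(g_0)^{2\theta}$, contrary to (18). Thus $s=\alpha$, and (18) bounds the sum in (W).

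It remains to show that $W^+(\alpha)<\infty$. We may assume that $\alpha<b$ is right-dense. If a subsequence of $\tau_k$ tended to $\alpha$, then $\mu(\tau_k)\to0$, and $e_k^+(\tau_k)\to0$ by (14). This contradicts (16). Since $\tau_k>s_k$, there is a point $t>\alpha$ of $\mathbb T$ with $\tau_k\ge t$ for all large $k$. Lemma 4.1 and the local character of (4) finish the proof. ∎

**Lemma 4.3. (Postponing a descent)** *Let $y_k$ solve $(\mathrm V_k)$, and let $g_0$ be a gap. Then the $u_k^-$ are uniformly integrable on $[a,g_0]$.*

**Proof:** The values $u_k(g_0)$ are bounded by (7). So if the assertion fails, there is $D>0$ and, along a subsequence, there are sets $A_k\subset[\tau_k,g_0)$ with
$$\mu_\Delta(A_k)\to0,\qquad\int_{A_k}|u_k|\ge D.$$
We drop the index $k$ and put $d=\mu|u|$. Fix $0<\delta\le(1+|I|/\mu(g_0))^{-r}$, where $|I|$ is the length of $I$. Let $R$ be the finite set consisting of $g_0$ and of all gaps in $[\tau,g_0)\setminus A$ with $d\ge\delta$.

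We withhold the descent made on $A$ and release it at the next point of $R$. Define $m\ge0$ by
$$m(a)=0,\qquad m^\Delta=|u|\ \text{ on }A,\qquad m^\Delta=-m/\mu\ \text{ on }R,\qquad m^\Delta=0\ \text{ elsewhere},$$
and put $x=y+m$. The function $m$ vanishes outside $(\tau,g_0]$, and $\sum_{g\in R}m(g)\ge D$. The trajectory $x$ is admissible for (V). It is nonincreasing on $[\tau,b]$ and takes values in $I$. We have
$$J(x)-J(y)=\int_\tau^{\sigma(g_0)}Q,\qquad Q=l(t,x,x^\Delta)-l(t,y,u)+m^\Delta n(x)+m^\sigma(n\circ x)^\Delta,$$
because the last two terms form the derivative of $m\,n(x)$. We estimate $Q$ on three sets.

On $A$ we have $x^\Delta=0$, so $Q\le h(t,x,0)+(n(x)-n(y))|u|\le C$.

On $R$ we have $m^\sigma=0$. By (5) and $h_y\le0$,
$$\mu Q=(n(x)-n(y))d+\mu\big[h(t,x,u-m/\mu)-h(t,y,u)\big]\le-cm\big[d+(1+|I|/\mu)^{-r}\big]\le-c\delta m.$$

At the remaining points, $d<\delta$ and $m^\sigma=m$. Put $q(\lambda)=(n(x-\lambda)-n(x))/\lambda$, with $q(0)=-n'(x)$. Then
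$$Q\le m|u|\,\big(q(d)-q(m)\big).$$
Since $n$ is convex, this is nonpositive if $d\le m$. Otherwise $m<d<\delta$, and it is at most $C\delta^2|u|$.

Altogether,
$$J(x)-J(y)\le C\mu_\Delta(A)+C\delta^2-c\delta D.$$
Choose $\delta$ small and then let $k\to\infty$. This contradicts Lemma 3.1(d). ∎

**Lemma 4.4. (The decreasing part)** *For every solution of (V), $u^-$ is essentially bounded. For solutions of $(\mathrm V_K)$, $u^-$ is essentially bounded on $[\beta,b)$ uniformly in $K$.*

**Proof:** Let $\tau\le s<b$, and assume that $K=\infty$ or $s\ge\beta$. Put $f=n(y)+p$ and $z=f^++K^{-r}$. At a.e. point of $[s,b)$ where $u>-K$,
$$f=n(y)+l_v+\mu|n'(y)||u|+\mu|h_y|,\qquad f^\sigma=n(y)+l_v+n(y^\sigma)-n(y),$$
and $n(y)+l_v$ is comparable to $w^{-r}$. Where $u=-K$, we have $\mu=0$ and $f\le Cw^{-r}$. Also $K^{-r}\le Cw^{-r}$. So in all cases $z$ and $z^\sigma$ are comparable to $w^{-r}+\mu|u|$.

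Since $f^\Delta=\frac12n''(\zeta)\mu u^2+h_y$, we get $|z^\Delta|\le Cw\min(z,z^\sigma)$. Lemma 2.1, used in both directions, yields

$$c\,z(s)\le w^{-r}+\mu|u|\le C\,z(s)\qquad\text{a.e. on }[s,b). \tag{19}$$

If $K=\infty$, take $s=\tau$. Then (19) shows that $w^{-r}+\mu|u|$ has a positive lower bound. The summable quantity $\mu|u|$ exceeds half of that bound at only finitely many points. Hence $w$ is essentially bounded on $[\tau,b)$.

For the second assertion take $s=\max(\tau,\beta)$, which we may assume is less than $b$. If $\tau>\beta$, then $p(\tau)=0$ and $z(s)\ge c$. If $\tau\le\beta$, then (19) and (7) give $z(s)\ge c(b-\beta)^r$. As $\mu=0$ on $[s,b)$, (19) bounds $w$ in both cases. ∎

**Lemma 4.5.** *Let $y_k$ solve $(\mathrm V_k)$. If (G) holds and $u_k^+\le M$ for all $k$, then the $u_k$ are uniformly integrable.*

**Proof:** If there are no gaps, or if there is a last gap, Lemmas 4.3 and 4.4 suffice. Otherwise, suppose that the assertion fails. By the same lemmas there is $D>0$ such that
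$$\limsup_k\int_{\sigma(g)}^\beta u_k^->2D\qquad\text{for every gap }g.$$
Let $\varepsilon>0$ satisfy $M\varepsilon\le D$. By (G), there is a gap $g$, of length $\mu$, with $\beta-\sigma(g)\le\varepsilon\mu$ and $\beta-g\le\varepsilon$. Put $x=y_k(g)$, $x'=y_k(\sigma(g))$ and $z=y_k(\beta)$. For infinitely many $k$ we have $x-z\ge D$ and $x'-z\ge D$.

By (17), the cost of $y_k$ on $[g,\beta)$ is at least
$$n(x)|x-x'|+n(x')(x'-z)+c\mu\,w_k(g)^{1-r}.$$
The first two terms add up to at least $n(x)(x-z)+cD|x-x'|$. For $x'\le x$ this follows from $n'\le-c$, and for $x'\ge x$ from the monotonicity of $X\mapsto n(X)(X-z)$. Since $|x-x'|=\mu|u_k(g)|$, the cost is at least
$$n(x)(x-z)+c_D\,\mu,$$
with $c_D>0$ independent of $\varepsilon$ and $k$.

Replace $y_k$ on $[g,\beta]$ by the trajectory that moves from $x$ to $z$ across $g$ and then stays at $z$. Its cost there is at most
$$n(x)(x-z)+C\mu(\varepsilon/D)^{r-1}+C\varepsilon\mu.$$
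For small $\varepsilon$, this saves the fixed amount $c_D\mu/2$ for infinitely many $k$, contrary to Lemma 3.1(d). ∎

We can now prove the principal theorems.

**Theorem 4.1. (Wiener criterion for Problem (P))** *Let [HL] hold and $0<\xi<\eta$.*

*(a) If $W^-(s)+W^+(s)=\infty$ at every accumulation point $s$ of $\mathbb T$, then (P) has an optimal control, and every optimal control is essentially bounded.*

*(b) Let $s<b$ be right-dense with $W^+(s)<\infty$, and let $n''>0$ and $h_y\le0$. Then (P) has no solution on $[s,s']$ for all $s'>s$ in $\mathbb T$ close enough to $s$. The same holds on $[s',s]$, with $s'<s$, if $s>a$ is left-dense, $W^-(s)<\infty$, $n''<0$ and $h_y\ge0$.*

*Consequently, (P) is solvable on every subinterval of $\mathbb T$, for all $l$ satisfying [HL] and all $0<\xi<\eta$, if and only if $W^+(s)=\infty$ at every right-dense $s<b$ and $W^-(s)=\infty$ at every left-dense $s>a$.*

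**Proof:** (a) Here $\tau_k=b$, so Lemma 4.1 excludes blow-up points. Taking $K_k=k$ and using Lemma 3.1(d), we obtain existence. Taking a constant sequence with $K_k=\infty$, we obtain boundedness.

(b) As $s'\to s$, the length of the subinterval and the integral $\omega$ of Lemma 3.4 both tend to zero. A solution would satisfy $\eta-\xi\le C\omega$, which is eventually false.

For the last statement, sufficiency follows from (a) because divergence of (4) is local. Necessity follows from (b) applied to $l=n(y)v+(1+v)^{1-r}$, with $n(y)=1/y$ or $n(y)=-y^2$. ∎

On a finite time scale, Problem (V) is always solvable under [HF], by Lemma 3.1(c) and (d). The next two theorems cover all other compact time scales.

**Theorem 4.2. (Existence for Problem (V))** *Let $\mathbb T$ be infinite, let [HF] hold, and let $\xi,\eta>0$.*

*(a) If (W) and (G) hold, then (V) has a solution, and every solution belongs to $C^1_{rd}$.*

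*(b) Whether or not (W) and (G) hold, some minimizing sequence converges pointwise to a function of bounded variation that is absolutely continuous on every closed subinterval containing neither $\alpha$ nor $\beta$.*

**Proof:** Let $y_k$ solve $(\mathrm V_k)$.

(a) By Lemma 4.2 there are no blow-up points, so the $u_k^+$ are uniformly bounded. Lemmas 4.5 and 3.1(d) give a solution.

Let $y$ be any solution. Lemma 4.2, applied to the constant sequence, and Lemma 4.4 show that $|u|\le M$ a.e. for some $M$. By (6), $u(t)$ is a.e. the unique minimizer of $v\mapsto l(t,y(t),v)-p^\sigma(t)v$ on $[-M,M]$. This minimizer depends continuously on $(t,y,p^\sigma)$, and $p^\sigma$ is rd-continuous. So $y$ is the integral of an rd-continuous function.

(b) By (7) and Helly's theorem, a subsequence converges pointwise to a function of bounded variation. Lemmas 4.2–4.4 give uniform integrability of the $u_k$ on the subintervals in question. ∎

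**Theorem 4.3. (Necessity of the conditions)** *Let $\mathbb T$ be infinite.*

*(a) Suppose that (W) fails, that $l$ satisfies [HF] and is independent of $t$, and that $0<\xi<\eta$. Then (V) has no solution on $\varepsilon\mathbb T$ for all small $\varepsilon>0$.*

*(b) For any fixed $\gamma\in(0,1]$, the following are equivalent:*

1. *(W) and (G) hold.*
2. *(V) is solvable on $\mathbb T$ for every $l$ satisfying [HF] and all $\xi,\eta>0$.*
3. *(V) is solvable on $\mathbb T$ for the single Lagrangian $l_\gamma$ of (2) and all $\xi,\eta>0$.*

**Proof:** (a) Dilation by $\varepsilon\le1$ multiplies $\kappa_\alpha$ by a factor between $\varepsilon^{2\theta}$ and $\varepsilon^\theta$. Hence
$$W(\varepsilon\mathbb T)\le\varepsilon^{2\theta-1}W(\mathbb T)\to0.$$
Suppose that $y$ is a solution on $\varepsilon\mathbb T$, and let all notation refer to that time scale.

Put $\tau'=\min(\tau,\alpha)$. For small $\varepsilon$ we have $e(\tau')\ge0$, by Lemma 3.4 if $\tau'=\alpha$ and by (16) otherwise. Every point of $[a,\tau')$ is a gap, and $N=e^-$ is nonincreasing on $[a,\tau']$. By (8) and (12),

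$$\mu w\le C(\mu^\theta+N^\sigma). \tag{20}$$

Where $N>0$, (9) gives $w^{-r}\le C\mu w$. Thus (10) and (20) imply
$$|N^\Delta|\le C\mu w^2\le C\mu^{2\theta-1}+CwN^\sigma.$$
Since $N(\tau')=0$, Lemma 2.1 gives $N(t)\le C\Sigma(t,\alpha)$. By (20), $\mu u\le C\kappa_\alpha$ on $[a,\tau')$.

If $\tau>\alpha$, Lemma 3.4(i) also gives $\int_\alpha^\tau u\le CW^+(\alpha)$. Therefore
$$\eta-\xi\le\int_a^\tau u\le C\,W(\varepsilon\mathbb T),$$
which is impossible for small $\varepsilon$.

(b) Theorem 4.2 shows that 1 implies 2, and clearly 2 implies 3. We show that 3 implies 1. Let $l=l_\gamma$ and $n(y)=y^{-\gamma}$.

The substitution $y(t)=\varepsilon^{-1}Y(\varepsilon t)$ multiplies $J$ by a constant. So if (W) fails, part (a) shows that there is no solution on $\mathbb T$ with boundary values $1/\varepsilon$ and $2/\varepsilon$, for small $\varepsilon$.

Now suppose that (G) fails. Then there are gaps but no last gap, and for some $B$,
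$$\beta-g\le B\,(\beta-\sigma(g))\qquad\text{for every gap }g.$$
Let $y$ be a solution and let $g\ge\tau$ be a gap. Put $x=y(g)$ and $x'=y(\sigma(g))$. Compare $y$ with the trajectory that stays at $x$ until a later gap $g'$ and rejoins $y$ at $\sigma(g')$. Using $l\le n(y)(1+|v|)$ and letting $\sigma(g')\to\beta$, we get
$$\int_g^\beta l\le n(x)\big(\beta-g+x-y(\beta)\big).$$
On the other hand, $l\ge n(x)|u|+n(y)-n(x)$ on $[g,\beta)$, so
$$\int_g^\beta l\ge n(x)\big(x-y(\beta)\big)+\big(n(x')-n(x)\big)\big(\beta-\sigma(g)\big).$$
Hence $n(x')\le(B+1)n(x)$. That is, $x'\ge x/\lambda$ with $\lambda=(B+1)^{1/\gamma}$.

Take $\xi=4\lambda\eta$. By the bound just proved, the first value $z\le\xi/2$ taken by $y$ satisfies $z\ge2\eta$. Applying (17) before and after that time, we obtain
$$J(y)\ge n(\xi)(\xi-z)+n(z)(z-\eta)\ge n(\xi)(\xi-\eta)+(2^\gamma-1)\,n(\xi)\,\eta.$$
The trajectory that equals $\xi$ up to some gap and $\eta$ afterwards costs at most $n(\xi)(\xi-\eta)+n(\eta)(b-a)$. Thus
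$$(2^\gamma-1)\eta\le(4\lambda)^\gamma(b-a),$$
and there is no solution for large $\eta$. ∎

In both examples $r=2$, so $\theta=2/3$.

**Example 4.1. (An inventory problem on a Cantor set of positive measure)** Let $y$ be the quantity purchased so far, and let $n(y)$ be a $C^2$ unit price with $n'<0$. Penalize slow supply by $1/(1+u)$. The cost $l=n(y)u+1/(1+u)$ satisfies [HL].

For $0<\lambda<1/2$, construct $\mathbb T_\lambda$ from $[0,1]$ by removing, at stage $m\ge1$, a central open interval of length $(1-2\lambda)\lambda^m$ from each remaining interval. An interval of stage $m$ meets $\mathbb T_\lambda$ in a set of Lebesgue measure comparable to $2^{-m}$. The sum of $\mu^{4/3}$ over its gaps is comparable to $\lambda^{4m/3}$.

For infinitely many $m$, a right-dense point $s<1$ lies in the left one of the two intervals into which its stage-$m$ interval splits. The right one then contributes at least $c\,2^{-m}\lambda^{-2m/3}$ to $W^+(s)$. Left-dense points are symmetric. Conversely, $W^+(0)\le C\sum_m2^{-m}\lambda^{-2m/3}$.

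By Theorem 4.1, optimal policies exist on all subintervals, for all such prices and all $0<\xi<\eta$, if and only if $\lambda\le2^{-3/2}$.

**Example 4.2. (The brachistochrone)** Let $l=\sqrt{(1+v^2)/y}$. Theorem 4.3 gives the following answers, which hold equally for hyperbolic length.

| Time scale | Solvable for all $\xi,\eta>0$ |
|---|---|
| A finite union of compact intervals and points | yes |
| $\{0\}\cup\{q^j:j\ge0\}$, $0<q<1$ | no |
| The middle-third Cantor set | no |
| $\{0\}\cup\{j^{-\nu}:j\ge1\}$, $\nu>0$ | if and only if $\nu\le1/2$ |
| $\{0\}\cup\{-j^{-\nu}:j\ge1\}$, $\nu>0$ | no |
| $[0,1]\setminus\bigcup_{j\ge1}(2^{-j},\,2^{-j}+2^{-\nu j-1})$, $\nu\ge1$ | if and only if $\nu\ge3/2$ |

In the first row, if $\mathbb T$ is infinite, then $\kappa_\alpha$ vanishes on an interval and (G) holds. In the second row, $W(\mathbb T)\le\sum\mu^{2/3}<\infty$. In the third, $W(\mathbb T)\le C\sum_m3^{-m}3^{2m/3}<\infty$. In the fifth, (G) fails.

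The fourth and sixth time scales have a last gap, so only (W) matters. In the fourth, the $j$-th term of $W(\mathbb T)$ is comparable to
$$\min\big(j^{-2(\nu+1)/3},\ j^{-(\nu+1)/3-1/2}\big),$$
and the series diverges exactly when $\nu\le1/2$. In the sixth, the gaps contribute at most $\sum\mu^{2/3}<\infty$, while the $j$-th interval contributes an amount comparable to $2^{-j+2\nu j/3}$.

## 5. Conclusion

For costs of linear growth, solvability on intervals and on finite sets does not imply solvability on general time scales. For the scalar classes [HL] and [HF] we have found the exact geometric conditions, and they depend on the Lagrangian only through the exponent $r$. For Problem (V), compactness is lost at no more than two points of the time scale, and conditions (W) and (G) together exclude this loss. Vector-valued states and non-monotone slopes $n$ are not covered by these results.
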